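# Compressing DP-SGD to Its Information: Differentially Private Learning with a Speculative Hypernetwork

Claude

*Autonomous unpublished manuscript*

## Abstract

Differentially private (DP) gradient descent with $T$ steps and $d$ parameters reads its dataset through $Td$ noisy numbers. A recent proposal replaces them with one low-dimensional noisy embedding, decoded by a hypernetwork trained on public data. We determine, up to logarithmic factors, how many noisy numbers are needed for an arbitrary model and loss. Every adaptive composition of Gaussian noisy sums, including full-batch DP-SGD, can be reproduced in total variation from $\tilde O(1+I)$ noisy scalar sums in expectation. Here $I$ is the mutual information between the dataset and the training run, and the privacy budget grows by a squared logarithm. The count is nearly optimal for every algorithm and every prior. For $N$ examples, Gaussian-DP parameter $\mu$ and a public $\kappa$-parameter family of tasks, it is $\tilde O(\kappa+\mu^2N)$, whatever $T$ and $d$ are. We show that the term $\mu^2N$ is necessary even for one-sparse regression, and that allowing only $r$ rounds can cost a factor exponential in $I/r$.

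## 1 Introduction

DP-SGD (Abadi et al., 2016) perturbs a vector as large as the model at every step. Nishikawa, Takakura and Hasegawa (2026) asked whether private learning can avoid this. Their architecture, DP-DeepSets, embeds each example, pools the clipped embeddings, and adds Gaussian noise once. A hypernetwork trained on public datasets turns the result into model parameters. They prove a guarantee for linear regression with decaying coefficients and report good results on small image datasets. They leave open how the approach scales with the dataset size, and in which regimes it can replace gradient methods.

Error bounds for DP-SGD are unknown for most networks, so a general answer cannot come from comparing such bounds. We instead ask for a simulation:

> *How many noisy pooled numbers does a public hypernetwork need in order to reproduce an arbitrary run of private training?*

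The answer is the amount of information that the run reveals beyond what the public model predicts. Our construction, *Speculative DP-DeepSets*, lets a public model draft a stretch of the training trajectory. The private data are used only to decide where to cut the draft and whether to accept it. Both decisions are made from noisy embeddings of logarithmic dimension. The accepted pieces have the distribution of the original run on every dataset, up to a small error. A poor public model increases the number of rounds, but does not affect the privacy or accuracy guarantees.

Our contributions are the following.

1. We simulate any adaptive Gaussian noisy-sum algorithm with $\tilde O(1+\Delta)$ noisy scalars, where $\Delta$ is the KL divergence of its run from the public draft (Theorem 2). No convexity, smoothness or low-rank assumption is used.
2. We show that $\Delta$ is a regression loss that can be minimized on public datasets. It averages to $I$ for the best draft, and is $\tilde O(\kappa+\mu^2N)$ for a $\kappa$-parameter task family (Proposition 1).
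3. We prove three lower bounds. Every simulation needs about $I$ scalars (Theorem 4). The term $\mu^2N$ is needed even to match utility (Theorem 5). Iteration cannot be removed in general (Theorem 6).

**Related work.** Räisä et al. (2024) also meta-learn a one-shot private mechanism. Yu et al. (2021) and Zhou et al. (2021) project gradients onto public subspaces, and Zhang et al. (2024) add scalar noise to directional derivatives. These three methods change the algorithm, and their dimension-free guarantees rely on low-rank structure.

The closest result on noisy sums is due to Chen et al. (2022). They estimate a single mean with optimal squared error from $\tilde O(\min\{d,\mu^2N^2\})$ random projections, in one round. Ullah et al. (2023) adapt the sketch size to the instance. With a trivial draft, our theorem gives $\tilde O(1+\mu^2N^2)$ for the whole distribution of an adaptive run. With public tasks, the dependence on $N$ becomes linear. We pay for this with interaction and logarithmic factors in the budget.

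Our outline follows the protocol compression of Barak et al. (2010): sample a path, cut it at small divergence, and correct by rejection. There, each party knows the likelihoods of its own messages. Likelihoods are also available in speculative decoding (Leviathan et al., 2023) and in the compression of local randomizers (Feldman and Talwar, 2021). Here the likelihood ratio is a nonlinear function of the pooled data. Both the cut and the correction must be obtained from a few noisy linear sums, at nearly the original privacy cost. Exact acceptance from a noisy log-ratio goes back to Ceperley and Dewing (1999). Paying only when a public prediction fails is the idea behind Hardt and Rothblum (2010) and Amin et al. (2024), who use private threshold tests.

Our last two lower bounds adapt the hide-and-seek problem (Shamir, 2014; Braverman et al., 2016) and pointer chasing (Nisan and Wigderson, 1993). Joseph et al. (2020) applied pointer chasing to local privacy.

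## 2 Background

### 2.1 Differential Privacy and Noisy-Sum Learners

A dataset is $S=(p_1,\dots,p_N)\in\mathcal X^N$, and adjacent datasets differ in one entry. All spaces are standard Borel and all maps are measurable. Logarithms are natural.

A **noisy-sum learner** draws a public seed and runs for a bounded number of rounds. In round $j$ it uses the seed and the earlier answers to choose $C_j>0$ and an encoder $\psi_j:\mathcal X\to\mathbb R^{D_j}$ with $\|\psi_j\|\le C_j$. It then receives
$$O_j=\sum_{i=1}^N\psi_j(p_i)+\xi_j,\qquad \xi_j\sim\mathcal N(0,I_{D_j}).$$
Its output is a function of its *transcript*, which consists of the seed and the answers. Its **noise dimension** is $K=\sum_jD_j$, which we assume is bounded. It has **budget** $\mu$ if $\sum_j(2C_j)^2\le\mu^2$ on every run.

By Theorem 1 of Smith and Thakurta (2022), such a transcript is $\mu$-Gaussian DP in the sense of Dong et al. (2022). In particular it is $(\mu^2/2+\mu\sqrt{2\log\delta^{-1}},\delta)$-DP.

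DP-DeepSets is a one-round noisy-sum learner. Full-batch DP-SGD, the baseline analyzed by Nishikawa et al., is a $T$-round learner whose encoders are scaled clipped gradients. Its variants with momentum, adaptive step sizes or public preconditioners are also noisy-sum learners.

### 2.2 A Training Run as a Continuous Path

Fix a learner $\mathcal A$ with budget $\mu$, and pad its encoders with zeros to a common dimension $d$. Assign to its rounds consecutive time intervals of lengths $l_j=(2C_j/\mu)^2$. Put $\phi_s=\psi_j/\sqrt{l_j}$ during round $j$, and $\phi_s=0$ after the last round. Then $\|\phi_s\|\le\mu/2$, and $\phi_s=0$ for $s>1$. Let $B$ be a Brownian motion in $\mathbb R^d$ and consider
$$dY_s=v_s\,ds+dB_s,\qquad v_s=\sum_{i=1}^N\phi_s(p_i).$$
The increment of $Y$ over round $j$, divided by $\sqrt{l_j}$, is the answer $O_j$. We include the seed in $Y$ at time zero, and write $P_S$ for the law of $Y$ on $[0,1]$. Given the transcript, the rest of the path is independent of $S$. Simulating $Y$ is therefore equivalent to simulating the transcript, and both carry the same information about $S$.

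## 3 Framework: Private Learning with a Public Draft

A **draft model** is a public, progressively measurable function $m_s$ of the path up to time $s$. We require $\|m_s\|\le N\mu/2$, and $m_s=0$ for $s>1$. For DP-SGD it predicts the pooled gradient from the training history. Let $Q$ be the law under which $W_s=Y_s-\int_0^sm_r\,dr$ is a Brownian motion. Put $u_s=v_s-m_s$. By Girsanov's theorem,
$$\Delta(S):=\mathrm{KL}(P_S\|Q)=\frac12\,\mathbb E_{P_S}\int_0^1\|u_s\|^2ds .$$

### 3.1 Speculative DP-DeepSets

Fix an error level $\beta\in(0,1/2]$ and a large absolute constant $c_0$. Set
$$\Lambda=\log\frac{2+N\mu}{\beta},\qquad h=\lceil c_0\Lambda\rceil,\qquad n=2^h,\qquad a=20h,\qquad k=8000h .$$
Divide time into *cells* of length $1/n$. Let $H$ be the largest power of two with $H\le n/h$.

**Measurements.** The data are accessed in only one way. Given a drafted path, an interval $J$ and at most $k$ public paths $G^1,G^2,\dots$, run one round with the encoder
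$$\psi(p)=\mathrm{clip}_{C_J}\Big(\Big(a\int_J\phi_s(p)\cdot dG^j_s\Big)_j\Big),\qquad C_J=2a\mu\sqrt{k|J|}.$$
Here $\mathrm{clip}_C$ projects onto the ball of radius $C$, and $\phi_s$ is evaluated along the draft. Then subtract the public vector $(a\int_Jm_s\cdot dG^j_s)_j$. Without clipping, the result would be $(a\int_Ju_s\cdot dG^j_s+\xi_j)_j$. For DP-SGD, the encoder computes random linear combinations of an example's clipped gradients at the drafted parameters.

**Attempts.** The *state* $\sigma$ consists of a grid time $t$ and the path accepted up to $t$. The *roots* are the intervals
$$t+[0,\tfrac1n],\quad t+[\tfrac1n,\tfrac2n],\quad t+[\tfrac2n,\tfrac4n],\quad\dots,\quad t+[\tfrac H{2n},\tfrac Hn].$$
The *nodes* are the roots and the intervals obtained from them by repeated halving, down to cells. Starting from $t=0$, repeat the following attempt until $t\ge1$.

1. **Draft.** Continue the accepted path up to time $t+H/n$ with drift $m$. Let $W$ be the driving Brownian motion.
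2. **Cut.** To *test* a node $J$, measure it against $k$ fresh Brownian motions, and let $\chi_J$ be the mean square of the $k$ results. Call $J$ *cold* if $\chi_J\le2$ and *hot* if $\chi_J>3$. To *search* $J$, do the following.
   - Test $J$. If it is cold, return nothing.
   - If $J$ is not a cell, search its left half and then its right half. Stop and return as soon as a value is found.
   - If no value was found and $J$ is hot, return its right endpoint.

   Search the roots from left to right until a value $\tau$ is returned. If none is, put $\tau=t+H/n$. The *length* of the attempt is $\ell=\tau-t$.
3. **Accept.** Measure $[t,\tau]$ against $W$ and one fresh Brownian motion, obtaining $(R,R')$. Write $[z]$ for $z$ truncated to $[-1,1]$. With probability
$$q=\tfrac13\,e^{[R/a]}\cos[R'/a]\in[\tfrac1{16},1],$$
append the draft on $[t,\tau]$ and set $t=\tau$. Otherwise keep the state.

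Output the accepted path on $[0,1]$. If the total length of all attempts ever exceeds $96$, abort with an arbitrary output.

Two facts drive the construction. First, the likelihood ratio of a piece is $e^{L-V/2}$, where $L=\int u\cdot dW$ and $V=\int\|u\|^2$. The term $V$ is quadratic in the data, but the cosine of one linear measurement supplies it. The effects of the two privacy noises then cancel:
$$\mathbb E\big[e^{R/a}\cos(R'/a)\big]=e^{L+1/(2a^2)}\cdot e^{-V/2-1/(2a^2)}=e^{L-V/2}.\tag{1}$$
Second, rejection sampling requires the cut to be a stopping time, which a noisy binary search would not provide. Our search also looks ahead. However, the gap between its two thresholds makes it agree, with high probability, with a rule that does not.

### 3.2 Training of a Public Draft Model

Given public datasets $S^{(1)},\dots,S^{(M)}$, run $\mathcal A$ on each and fit $m$ by least squares:
$$\mathcal L(m)=\frac1M\sum_{j=1}^M\frac12\int_0^1\|v^{(j)}_s-m_s(Y^{(j)})\|^2ds .$$
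The next proposition bounds $\Delta$ for the fitted draft and for three explicit ones.

**Proposition 1.** *Let $\pi$ be a prior on datasets, and let $I=I(S;Y)$ for $S\sim\pi$ and $Y\sim P_S$.*

*(a) Suppose $S,S^{(1)},\dots,S^{(M)}$ are i.i.d. from $\pi$. The minimizer $\hat m$ of $\mathcal L$ over a finite class $\mathcal M$ satisfies*
$$\mathbb E\Delta_{\hat m}(S)\le2\min_{m\in\mathcal M}\mathbb E\Delta_m(S)+\frac{N^2\mu^2\log|\mathcal M|}{M}.$$

*(b) The minimum of $\mathbb E_\pi\Delta(S)$ over all draft models equals $I$.*

*(c) Given distributions $\nu_1,\dots,\nu_M$ on $\mathcal X$, there is a draft model such that, for every distribution $\nu$ and $S\sim\nu^N$,*
$$\mathbb E\Delta(S)\le\log M+\mu^2N+\tfrac12\mu^2N^2\min_j\mathrm{TV}(\nu,\nu_j)^2 .$$

*(d) The draft $m=0$ has $\Delta(S)\le\mu^2N^2/8$. If $\mathcal X$ is finite, some draft has $\Delta(S)\le\mu N\sqrt{\log|\mathcal X|/8}$ for every $S$.*

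The proof is in Appendix A.

## 4 Theoretical Analysis

The notation $\tilde O$ and $\tilde\Omega$ hides powers of $\Lambda$ and $\log N$. It never hides a dependence on the number of steps or the dimension of $\mathcal A$.

### 4.1 Upper Bound for Speculative DP-DeepSets

**Theorem 2.** *Let $\mathcal A$ be any noisy-sum learner with budget $\mu$, let $m$ be any draft model, and let $\beta\in(0,1/2]$. Speculative DP-DeepSets is a noisy-sum learner with budget $O(\Lambda^2)\mu$ and embedding dimension $O(\Lambda)$. For every dataset $S$:*

1. *the law of its output is within total variation distance $\beta$ of $P_S$;*
2. *its expected number of rounds is $O(\Lambda^3(1+\Delta(S)))$, and hence $\mathbb EK=O(\Lambda^4(1+\Delta(S)))$.*

*All implied constants are absolute.*

The proof is in Appendix B. The budget $O(\Lambda^2)\mu$ covers the publication of every embedding. If only the simulated run is published and $\mathcal A$ is $(\epsilon,\delta)$-DP, then item 1 shows that the release is $(\epsilon,\delta+(1+e^\epsilon)\beta)$-DP.

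By a $\kappa$-parameter task family we mean a set of distributions with an $N^{-1/2}$-cover in total variation of size $N^{O(\kappa)}$. A Lipschitz image of the unit ball of $\mathbb R^\kappa$ is an example. Combining Theorem 2 with Proposition 1 gives the following counts, each in place of $Td$.

| Public knowledge | Expected noise dimension of the whole run |
|---|---|
| None | $\tilde O(1+\mu^2N^2)$ |
| Examples have $b$ bits | $\tilde O(1+\mu N\sqrt b)$ |
| I.i.d. data from a known $\kappa$-parameter family | $\tilde O(\kappa+\mu^2N)$ |
| A prior on datasets | $\tilde O(1+I)$ |

Rounds can also be traded for budget. The case $r=1$ below is DP-DeepSets with an unrestricted encoder and decoder.

**Corollary 3.** *For every prior and every $r\ge1$, there is an $r$-round noisy-sum learner with budget*
$$O(\sqrt r\Lambda^2)\,\mu\cdot\exp O\Big(\frac{\Lambda^3(1+I)}{\beta r}\Big)$$
*whose output $\tilde Y$ satisfies $\mathrm{TV}((S,\tilde Y),(S,Y))\le2\beta$.*

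### 4.2 Lower Bounds for Noisy-Sum Learners

The last row of the table is nearly optimal for each algorithm and each prior.

**Theorem 4.** *Let $0<\beta\le1/(2+N^2\mu^2)$. Suppose a noisy-sum learner with budget $\mu'$ reproduces the transcript of $\mathcal A$ within total variation $\beta$ on every dataset. Then, under every prior,*
$$\mathbb EK\ge\frac{2(I-2)}{\log(1+N^2\mu'^2)} .$$

One might hope that matching only the utility of DP-SGD takes an embedding as small as the description of the task. This fails for a linear model with a single nonzero coefficient.

**Theorem 5.** *Let $\mu\le1$, $d=\lfloor\mu^2N\rfloor\ge4$ and $\alpha=\sqrt{40\log(20d)/N}\le1/2$. Draw $\theta$ uniformly from $\{1,\dots,d\}$. Examples are i.i.d., with $x$ uniform on $\{\pm1\}^d$, $y\in\{\pm1\}$ and $\mathbb E[y\mid x]=\alpha x_\theta$.*

1. *One step of DP-SGD with $N$ examples and budget $\mu$ identifies $\theta$ with probability at least $0.9$.*
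2. *Suppose a noisy-sum learner with $N'$ examples, budget $\mu'$ and noise dimension always at most $K$ identifies $\theta$ with probability at least $1/2$. Then, with $g=\lceil2\alpha^2N'\rceil$,*
$$K\ge\frac{d}{22\,g^2\log(1+gN'^2\mu'^2)} .$$

Thus $K=\tilde\Omega(\mu^2N)$, even with polylogarithmically more data and budget, although the task has entropy only $\log d$. At a fixed privacy level, an embedding that competes with DP-SGD on all task families must grow almost linearly with the dataset.

Finally, a larger embedding cannot always replace iteration.

**Theorem 6.** *Let $r\ge1$, $b\ge2$, $T=(r+1)b$, $N\ge30$ and $N\mu\ge\sqrt{128\,T\log(20T)}$. There is a distribution over labeled tasks, with i.i.d. examples from each task, such that:*

1. *a $T$-round learner with $N$ examples, budget $\mu$ and $I\le T\log2+\log(N+1)$ finds the label with probability at least $0.9$;*
2. *every $r$-round learner with $N'$ examples and budget $\mu'$ that finds the label with probability at least $1/2$ has $N'\mu'\ge2^{(b-1)/2}/r$, whatever its embedding dimension.*

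Take $N$ and $N\mu$ polynomial in $T$. Theorem 6 then shows that the exponent $I/r$ in Corollary 3 is correct up to logarithmic factors, for constant $\beta$. Taking $b$ to be a large multiple of $\log r$ shows that the round count of Theorem 2 is nearly optimal in the worst case. The three proofs are in Appendices C–E.

## 5 Conclusion

Up to logarithms, the number of noisy sums needed to reproduce a private training run equals the information in that run. A public hypernetwork that predicts gradients attains this number by drafting and verifying, and its regression loss bounds the cost. Parameter-dimensional noise can therefore always be replaced by noise whose dimension is governed by information. Iteration can be reduced to the same quantity, and in general no further.

**Limitations and Future Work.** The budget grows by a factor $O(\Lambda^2)$ and the constants are large, so the construction is not yet a practical method. We do not know whether a constant factor suffices. Amplification by secret subsampling lies outside our model. The drafts in Proposition 1(b)–(d) may be expensive to compute. When $\Delta$ is comparable to $T$ or larger, the simulation may use more rounds than the original algorithm, even if it uses far fewer scalars.

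## References

- M. Abadi et al. Deep learning with differential privacy. *CCS*, 2016.
- K. Amin et al. Private prediction for large-scale synthetic text generation. arXiv:2407.12108, 2024.
- B. Barak, M. Braverman, X. Chen, A. Rao. How to compress interactive communication. *STOC*, 2010.
- M. Braverman, A. Garg, T. Ma, H. Nguyen, D. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. *STOC*, 2016.
- M. Bun, T. Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. *TCC*, 2016.
- D. Ceperley, M. Dewing. The penalty method for random walks with uncertain energies. *J. Chem. Phys.*, 1999.
- W.-N. Chen, C. Choquette-Choo, P. Kairouz, A. T. Suresh. The fundamental price of secure aggregation in differentially private federated learning. *ICML*, 2022.
- J. Dong, A. Roth, W. Su. Gaussian differential privacy. *J. R. Stat. Soc. B*, 2022.
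- V. Feldman, K. Talwar. Lossless compression of efficient private local randomizers. *ICML*, 2021.
- M. Hardt, G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. *FOCS*, 2010.
- M. Joseph, J. Mao, A. Roth. Exponential separations in local differential privacy. *SODA*, 2020.
- T. Kadota, M. Zakai, J. Ziv. Mutual information of the white Gaussian channel with and without feedback. *IEEE Trans. Inf. Theory*, 1971.
- Y. Leviathan, M. Kalman, Y. Matias. Fast inference from transformers via speculative decoding. *ICML*, 2023.
- N. Nisan, A. Wigderson. Rounds in communication complexity revisited. *SIAM J. Comput.*, 1993.
- N. Nishikawa, S. Takakura, S. Hasegawa. Escaping iterative parameter-space noise: differentially private learning with a hypernetwork. arXiv:2606.26772, 2026.
- O. Räisä et al. Noise-aware differentially private regression via meta-learning. *NeurIPS*, 2024.
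- O. Shamir. Fundamental limits of online and distributed algorithms for statistical learning and estimation. *NeurIPS*, 2014.
- A. Smith, A. Thakurta. Fully adaptive composition for Gaussian differential privacy. arXiv:2210.17520, 2022.
- E. Ullah, C. Choquette-Choo, P. Kairouz, S. Oh. Private federated learning with autotuned compression. *ICML*, 2023.
- D. Yu, H. Zhang, W. Chen, T.-Y. Liu. Do not let privacy overbill utility: gradient embedding perturbation for private learning. *ICLR*, 2021.
- L. Zhang, B. Li, K. Thekumparampil, S. Oh, N. He. DPZero: private fine-tuning of language models without backpropagation. *ICML*, 2024.
- Y. Zhou, Z. S. Wu, A. Banerjee. Bypassing the ambient dimension: private SGD with gradient subspace identification. *ICLR*, 2021.

## A Proof of Proposition 1

**(a)** Each summand $X$ of $\mathcal L(m)$ lies in $[0,U]$, where $U=N^2\mu^2/2$, and has mean $\bar\Delta_m=\mathbb E\Delta_m(S)$. Since $e^{-z}\le1-z/2$ on $[0,1]$, we have $\mathbb Ee^{-X/U}\le e^{-\bar\Delta_m/(2U)}$. Hence $\mathbb E\exp\{M(\bar\Delta_m/2-\mathcal L(m))/U\}\le1$ for each $m$. Summing over $m$ and applying Jensen's inequality gives
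$$\mathbb E[\bar\Delta_{\hat m}/2-\mathcal L(\hat m)]\le U\log|\mathcal M|/M.$$
The claim follows because $\mathbb E\mathcal L(\hat m)\le\min_m\bar\Delta_m$.

**(b)** This is the classical identity of Kadota et al. (1971). Let $\mathcal E_s(S)=\exp(\int_0^sv\cdot dY-\frac12\int_0^s\|v\|^2)$ and
$$m_s=\frac{\int v_s(S)\,\mathcal E_s(S)\,d\pi(S)}{\int\mathcal E_s(S)\,d\pi(S)} .$$
This is a draft model. The process $\bar{\mathcal E}_s=\int\mathcal E_s\,d\pi$ satisfies $d\bar{\mathcal E}_s=\bar{\mathcal E}_s\,m_s\cdot dY_s$, so $Q=\int P_S\,d\pi$. This mixture minimizes $\mathbb E_\pi\mathrm{KL}(P_S\|Q)$, and the minimum is $I$.

**(c)** If $S$ and $S'$ differ in $w$ entries, then $\|v_s(S)-v_s(S')\|\le w\mu$. Therefore $\mathrm{KL}(P_S\|P_{S'})\le w^2\mu^2/2$. For $S\sim\nu^N$, independence and convexity give, as in Bun and Steinke (2016),
$$I(S;Y)\le\sum_iI(p_i;Y\mid S_{-i})\le\mu^2N/2 .$$
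Let $Q_\nu=\int P_S\,d\nu^N$. The construction in (b) gives a draft with $Q=\frac1M\sum_jQ_{\nu_j}$. For every $j$,
$$\mathbb E\Delta(S)\le\log M+I(S;Y)+\mathrm{KL}(Q_\nu\|Q_{\nu_j}).$$
Put $\rho=\mathrm{TV}(\nu,\nu_j)$, and couple the two samples so that they differ in $w\sim\mathrm{Bin}(N,\rho)$ entries. By joint convexity, the last term is at most $\mu^2\mathbb Ew^2/2\le\mu^2(N+N^2\rho^2)/2$.

**(d)** The first claim follows from $\|v_s\|\le N\mu/2$. For the second we run multiplicative weights in continuous time. For $\eta>0$, define
$$A_s(p)=\int_0^s\phi_r(p)\cdot(dY_r-m_r\,dr),\qquad m_s=N\,\frac{\sum_pe^{\eta A_s(p)}\phi_s(p)}{\sum_pe^{\eta A_s(p)}} .$$
Since $\phi$ is piecewise constant, this is a Lipschitz integral equation along each path, and it has a unique solution. The potential
$$\Phi_s=\log\sum_pe^{\eta A_s(p)}-\frac\eta N\sum_iA_s(p_i)$$
is nonnegative and starts at $\log|\mathcal X|$. By Itô's formula, its drift under $P_S$ is at most $-\frac\eta N\|u_s\|^2+\eta^2\mu^2/8$. Hence $2\eta\Delta(S)/N\le\log|\mathcal X|+\eta^2\mu^2/8$. Optimizing over $\eta$ gives the claim. ∎

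## B Proof of Theorem 2

Choose $c_0$ so large that $h\ge100$, $n\ge a^2N^2\mu^2$ and $n\ge2/\beta$. Fix $S$, and write $V(J)=\int_J\|u_s\|^2ds$. Since $\|u_s\|\le N\mu$, every cell has $a^2V\le1$.

For a state $\sigma$, let $P_\sigma$ and $Q_\sigma$ be the laws of the path continued to time $2$ with drifts $v$ and $m$, respectively.

### B.1 Analysis of One Attempt

Fix a state $\sigma$ with $t<1$. There are at most $h$ roots, at most $h$ node lengths, at most $2H$ nodes, and at most $H$ values of $\tau$. So at most $3H\le n$ different measurements can occur. For the analysis, we generate the answers to all of them in advance, with independent noises and independent fresh Brownian motions.

**Lemma 7.** *The clipped and unclipped answers can be coupled so that they all agree, except with probability $n^{-8}$.*

*Proof.* Fix a measurement on $J$ and an example. Let $z$ be its unclipped embedding, and put $\varsigma=a\mu\sqrt{|J|}/2$, so that $C_J=4\varsigma\sqrt k$.

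A coordinate driven by $W$ is a martingale with quadratic variation at most $\varsigma^2$. It is therefore sub-Gaussian with variance proxy $\varsigma^2$. Given the draft, the other coordinates are independent centered Gaussians with variance at most $\varsigma^2$. Hence $\mathbb Ee^{\|z\|^2/(4\varsigma^2)}\le2^{k/2}$, and
$$\mathbb E(\|z\|-C_J)_+\le2^{k/2}\int_{C_J}^\infty e^{-x^2/(4\varsigma^2)}dx\le\varsigma e^{-3k}.$$
Given the draft and the Brownian motions, clipping only shifts the means of Gaussian answers with identity covariance. The total variation distance is at most the sum of the norms of the shifts. Its expectation is at most $n\cdot Na\mu\cdot e^{-3k}\le n^{3/2}e^{-3k}\le n^{-8}$. ∎

In the rest of this subsection the answers are unclipped. Given the draft, the test of $J$ returns a vector with law $\mathcal N(0,(1+a^2V(J))I_k)$. Therefore
$$\chi_J=\zeta_J\,(1+a^2V(J)),$$
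where the $\zeta_J$ are i.i.d. copies of $\chi^2_k/k$, **independent of the draft**. Let $\mathcal G$ be the event that every $\zeta_J$ lies in $[0.9,1.1]$. The chi-square tail bound gives $\mathbb P(\mathcal G^c)\le2ne^{-k/800}\le n^{-8}$.

Let $\tau^*$ be the smallest right endpoint of a hot node, tested or not. If no node is hot, put $\tau^*=t+H/n$. For each fixed $\zeta$, this is a stopping time of the path. Define
$$V=V([t,\tau^*]),\qquad L=\int_t^{\tau^*}u\cdot dW,\qquad Z=e^{L-V/2},\qquad\gamma=a^2V+2h(\tau^*-t).$$
We always have $\gamma\le n/h+2\le n$. By Girsanov's theorem and optional stopping, for fixed $\zeta$, the variable $Z$ is the density of $P_\sigma$ with respect to $Q_\sigma$ on the path stopped at $\tau^*$. In particular $\mathbb E[Z\mid\zeta]=1$.

**Lemma 8.** *On $\mathcal G$, we have $\tau=\tau^*$ and $a^2V\le5h$, and the attempt uses at most $7h\gamma$ rounds.*

*Proof.* On $\mathcal G$, the thresholds give four implications.

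- If $J$ is cold, every node inside it has $\chi\le1.1\cdot2/0.9<3$, and so is not hot.
- If $J$ is not cold, then $a^2V(J)\ge0.8$.
- If $J$ is hot, then $a^2V(J)\ge1$.
- If $J$ is not hot, then $a^2V(J)\le7/3$.

By the first, pruning at cold nodes skips no hot node. The search finishes nodes in order of their right endpoints, so $\tau=\tau^*$.

The interval $[t,\tau^*-1/n]$ is a union of at most $h$ roots and at most $h$ further nodes. None of them is hot. Adding the last cell gives $a^2V\le14h/3+1\le5h$.

Each tested node is a root or a half of a tested non-cold node. A tested node that is not contained in $[t,\tau^*]$ is an ancestor of the node that returned $\tau^*$, so there are at most $h$ such nodes. Nodes of equal length do not overlap, so at most $h\,a^2V/0.8$ non-cold nodes lie in $[t,\tau^*]$. Including the acceptance round, the number of rounds is at most
$$1+h+2(h+1.25\,h\,a^2V)\le4h+2.5\,h\gamma .$$
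Finally $\gamma\ge1$, because either $[t,\tau^*]$ contains a hot node or $\tau^*-t=H/n>1/(2h)$. ∎

Define the *reference attempt* to use unclipped answers and to cut at $\tau^*$. By Lemmas 7 and 8, it agrees with the real attempt except with probability $2n^{-8}$. Let $\bar q\in[\frac1{16},1]$ be its acceptance probability given the draft and $\zeta$.

**Lemma 9.** $\mathbb E|\bar q-Z/3|\le n^{-7}$.

*Proof.* Given the draft and $\zeta$, the variables $R\sim\mathcal N(aL,1)$ and $R'\sim\mathcal N(0,1+a^2V)$ are independent. By (1), the untruncated quantity $\hat q=\frac13e^{R/a}\cos(R'/a)$ has conditional mean $Z/3$.

Now condition only on a value of $\zeta$ in $\mathcal G$. By Lemma 8, $L$ is a stopped martingale with quadratic variation at most $5h/a^2$. So $R/a$ and $R'/a$ are sub-Gaussian with variance proxy $6h/a^2=0.015/h$. The event $\max\{|R|,|R'|\}>a$ therefore has probability at most $4e^{-33h}$.

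Outside this event $q=\hat q$. On it, $|q-\hat q|\le1+e^{R/a}$, and $\mathbb E(1+e^{R/a})^2\le5$. The Cauchy–Schwarz inequality gives $\mathbb E[\,|q-\hat q|\mid\zeta]\le5e^{-16h}$.

Since $\mathbb E[Z\mid\zeta]=1$, the event $\mathcal G^c$ contributes at most $\frac43\mathbb P(\mathcal G^c)$. The total is at most $5e^{-16h}+\frac43n^{-8}\le n^{-7}$. ∎

### B.2 The Budget

The bounds here hold for every sequence of answers. A measurement on $J$ costs $(2C_J)^2=16a^2k\mu^2|J|$. Because the roots double in length, all nodes tested in an attempt of length $\ell$ lie in $[t,t+2\ell]$. There are at most $h$ node lengths, so the measured intervals have total length at most $2h\ell+\ell\le3h\ell$.

The abort rule keeps the total length of all attempts at most $97$. The squared budget is therefore at most
$$16\cdot3\cdot97\,a^2kh\,\mu^2=O(\Lambda^4)\mu^2 .$$
Each attempt has length at least $1/n$, so there are at most $97n$ attempts. The drafts, Brownian motions and acceptance coins are generated from the public seed. Hence the procedure is a noisy-sum learner with embedding dimension at most $k$.

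### B.3 The Output Distribution

We first bound the probability of an abort. Let $\ell_j\le1/h$ be the length of attempt $j$, and let $\iota_j$ indicate its acceptance. Given everything before the coin, $\iota_j=1$ with probability at least $1/16$. Thus the conditional mean of $e^{-h\ell_j\iota_j}$ is at most $e^{-h\ell_j/32}$, and
$$\exp\Big(h\sum_j\ell_j\big(\tfrac1{32}-\iota_j\big)\Big)$$
is a supermartingale. The accepted length $\sum_j\ell_j\iota_j$ is at most $2$, so an abort forces the supermartingale above $e^h$. This has probability at most $e^{-h}\le1/n$.

Next define an *ideal chain* on states, absorbed when $t\ge1$. From $\sigma$, it stays in place with probability $2/3$. Otherwise it draws a path from $P_\sigma$ and an independent $\zeta$, and moves to the path stopped at $\tau^*$.

Let $\sigma_j$ be its successive states. Since $\tau^*$ is a stopping time given $\zeta$, the sequence $P_{\sigma_j}(F)$ is a bounded martingale for every event $F$. The chain is absorbed almost surely, and at absorption the path on $[0,1]$ is determined. So the final path has law exactly $P_S$.

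We compare one step of the two chains. Let $f$ be a function on states with values in $[0,1]$, and let $\sigma'$ be the draft stopped at $\tau^*$. The expected change of $f$ is $\mathbb E[\bar q\,(f(\sigma')-f(\sigma))]$ in the reference attempt. In the ideal chain it is $\mathbb E[\frac Z3(f(\sigma')-f(\sigma))]$. By Lemma 9, a real attempt is therefore within total variation $n^{-7}+2n^{-8}\le n^{-6}$ of an ideal step, uniformly in $\sigma$.

The two chains can thus be coupled for $97n$ steps with failure probability at most $97n^{-5}$. If the coupling holds and there is no abort, their outputs agree. The total error is at most $1/n+97n^{-5}\le\beta$, which proves item 1.

### B.4 The Number of Rounds

Let $c(\sigma)=\mathbb E[Z\gamma]\le n$ be the mean of $\gamma$ under $P_\sigma$. Put $c=0$ at absorbed states. Since $\bar q\ge1/16$, Lemma 9 gives
$$\mathbb E\gamma\le16\,\mathbb E[\bar q\gamma]\le\tfrac{16}3c(\sigma)+16n^{-6}.$$
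An attempt never uses more than $n$ rounds. By Lemmas 7 and 8, a real attempt from $\sigma$ therefore uses at most $38h\,c(\sigma)+n^{-5}$ rounds in expectation.

Consider the nonnegative potential
$$\Psi(\sigma)=a^2\,\mathbb E_{P_\sigma}\int_t^2\|u_s\|^2ds+2h(2-t).$$
An ideal step decreases it by $c(\sigma)/3$ in expectation. Its initial value, averaged over the seed of $\mathcal A$, is $2a^2\Delta(S)+4h$. So along the ideal chain,
$$\mathbb E\sum_jc(\sigma_j)\le6a^2\Delta(S)+12h.$$
By the coupling, this expectation is larger along the real chain by at most $97n\cdot n\cdot97n^{-5}\le1$. The expected number of rounds is thus $O(h^3\Delta(S)+h^2)$, which proves item 2. ∎

### B.5 Proof of Corollary 3

Use the draft of Proposition 1(b), and stop after $R_0=O(\Lambda^3(1+I)/\beta)$ rounds. By Markov's inequality this adds at most $\beta$ to the error.

Given the seed, a round affects later rounds through one of at most three outcomes. A test is cold, hot or neither, and an acceptance round accepts or rejects. The learner is thus a ternary decision tree of depth $R_0$.

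Put $w=\lceil R_0/r\rceil$. In one round, concatenate the fewer than $3^w$ encoders in the next $w$ levels of the tree. Then descend $w$ levels using the answers. Different encoders receive independent noise, so the law of the output is unchanged. By Section B.2, each encoder alone has budget $O(\Lambda^2)\mu$. The total budget is therefore $\sqrt{r3^w}\,O(\Lambda^2)\mu$. ∎

## C Proof of Theorem 4

In this proof $Y\sim P_S$ denotes the discrete transcript of $\mathcal A$, and $\tilde Y\sim\tilde P_S$ denotes the simulated one. Round $j$ of the simulator is a Gaussian channel whose input has norm at most $NC_j\le N\mu'$. The chain rule and the Gaussian capacity bound give
$$I(S;\tilde Y)\le\tfrac12\,\mathbb EK\cdot\log(1+N^2\mu'^2).$$
It remains to show that $I\le I(S;\tilde Y)+2$.

Since $\mathrm{TV}(P_S,\tilde P_S)\le\beta$, we can write
$$P_S=(1-\beta)\rho_S+\beta\lambda_S,\qquad\tilde P_S=(1-\beta)\rho_S+\beta\tilde\lambda_S$$
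with probability measures $\rho_S,\lambda_S,\tilde\lambda_S$. Let $I_\rho$ and $I_\lambda$ be the mutual informations of the channels $\rho$ and $\lambda$ under the prior. The bit that selects the component is independent of $S$. Revealing it shows that
$$I\le(1-\beta)I_\rho+\beta I_\lambda,\qquad(1-\beta)I_\rho\le I(S;\tilde Y)+\log2 .$$

Let $P_0$ be the law of the transcript of $\mathcal A$ when all sums are replaced by zero. Conditioning round by round gives $\mathbb E_{P_0}(dP_S/dP_0)^2\le e^{N^2\mu^2/4}$. Since $\lambda_S\le P_S/\beta$, Jensen's inequality yields
$$I_\lambda\le\sup_S\mathrm{KL}(\lambda_S\|P_0)\le2\log\beta^{-1}+N^2\mu^2/4 .$$
Hence $I-I(S;\tilde Y)\le\log2+2/e+1/4<2$. ∎

## D Proof of Theorem 5

**Upper bound.** The gradient of the squared loss at the origin is $-yx$, which has norm $\sqrt d$. After rescaling, one step with budget $\mu$ reveals $\sum_iy_ix_i+(2\sqrt d/\mu)\xi$. Coordinate $j$ has mean $N\alpha\mathbf 1\{j=\theta\}$ and variance proxy $N+4d/\mu^2\le5N$. The probability that some coordinate deviates by $N\alpha/2$ is at most $2de^{-N\alpha^2/40}=0.1$. Otherwise the largest coordinate is $\theta$.

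**Lower bound.** Split the examples into $g$ groups of size at most $1/\alpha^2$. In each round, let every group publish its own sum plus $\mathcal N(0,I/g)$ noise. The resulting transcript $\Pi$ determines that of the learner.

Expectations below are under the null law, in which $(x,y)$ is uniform. The likelihood of $\Pi$ factors over the groups, so the groups remain independent given $\Pi$. For each group, condition on the other groups and apply the capacity bound. This shows that the information in $\Pi$ about the group is at most
$$\Gamma=\tfrac K2\log(1+gN'^2\mu'^2).$$
For group $c$, the columns $z_{cj}=(y_ix_{ij})_{i\in c}$, $j=1,\dots,d$, are independent. Thus $I_{cj}=I(z_{cj};\Pi)$ satisfies $\sum_jI_{cj}\le\Gamma$.

The likelihood ratio of group $c$ under $\theta=j$ is $F_{cj}=\prod_{i\in c}(1+\alpha y_ix_{ij})$. It has mean $1$ and second moment at most $e$. Put $\lambda_{cj}=\mathbb E[F_{cj}\mid\Pi]$. By conditional independence, the likelihood ratio of $\Pi$ is $\prod_c\lambda_{cj}$.

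Let $f=F_{cj}\,\mathrm{sign}(\lambda_{cj}-1)$. Let $\rho$ be the joint law of $(z_{cj},\Pi)$, and let $\rho'$ be the product of its marginals. The Cauchy–Schwarz inequality and the bound $\|\sqrt\rho-\sqrt{\rho'}\|_2^2\le\mathrm{KL}(\rho\|\rho')$ give
$$\mathbb E|\lambda_{cj}-1|=\mathbb E_\rho f-\mathbb E_{\rho'}f\le\sqrt{I_{cj}}\,\sqrt{2\mathbb E_\rho f^2+2\mathbb E_{\rho'}f^2}\le2\sqrt{eI_{cj}} .$$
The total variation distance between the laws of $\Pi$ under $\theta=j$ and under the null is therefore
$$\mathbb E\Big(1-\prod_c\lambda_{cj}\Big)_+\le\sum_c\mathbb E(1-\lambda_{cj})_+\le\sum_c\sqrt{eI_{cj}} .$$
Averaging over $j$, the success probability is at most $1/d+g\sqrt{e\Gamma/d}$. Since $d\ge4$, success probability $1/2$ requires $\Gamma\ge d/(16eg^2)$. The claim follows from $8e<22$. ∎

## E Proof of Theorem 6

**The tasks.** Take the complete $2^b$-ary tree with leaves at depth $r+1$. Give each internal vertex an independent uniform pointer to one of its children. Let $X_0$ and $X_1$ be the tables of pointers at even and odd depths, and put $X=(X_0,X_1)$. Following the pointers from the root gives vertices $w_0,\dots,w_{r+1}$. The task is the uniform distribution on the two examples $(0,X_0)$ and $(1,X_1)$. Its label is $w_{r+1}$.

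**Upper bound.** Read the $T$ pointer bits along the path, one per round. The encoder equals $\pm\mu/(2\sqrt T)$ on examples that hold the current bit, with the sign given by that bit. It is zero on the other examples. The budget is $\mu$.

Both types of example occur at least $N/4$ times, except with probability $2e^{-N/8}\le0.05$. In that case the sign of each answer is wrong with probability at most $e^{-N^2\mu^2/(128T)}\le1/(20T)$. So the success probability is at least $0.9$.

Given the two counts and the earlier answers, the mean of each answer takes at most two values. Hence $I\le\log(N+1)+T\log2$.

**Lower bound.** Condition on the seed and the two counts, which are independent of $X$. In each round, let each type publish its own sum plus $\mathcal N(0,I/2)$ noise. Let $\Pi_j$ be the messages of the first $j$ rounds. Comparing with the transcript of pure noise gives
$$I(X;\Pi_r)\le\mathbb E\sum_jN'^2C_j^2\le N'^2\mu'^2/4=:\Gamma .$$
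Let $\delta_j$ be the expected total variation distance from uniform of the pointer at $w_j$, given $(\Pi_j,w_j)$. Then $\delta_0=0$. We claim that, for $1\le j\le r$,
$$\delta_j\le\delta_{j-1}+\sqrt{\Gamma/2^{b+1}} .\tag{2}$$

Call the type that holds the depth-$j$ pointers the *owner*. Let $F$ consist of $\Pi_{j-1}$, the owner's message in round $j$, and $w_{j-1}$. The likelihood of each message depends on one table only, and so does each pointer constraint along the path. The two tables therefore stay independent under all the conditionings used here. This has two consequences.

- The pointer at $w_{j-1}$ belongs to the other type, so its law given $F$ equals its law given $(\Pi_{j-1},w_{j-1})$.
- The law of the owner's table given $(\Pi_j,w_j)$ equals its law given $F$.

For a child $c$ of $w_{j-1}$, let $e(c,F)\in[0,1]$ be the distance from uniform of the pointer at $c$, given $F$. The two facts imply
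$$\delta_j=\mathbb E\,e(w_j,F)\le\delta_{j-1}+2^{-b}\,\mathbb E\sum_ce(c,F).$$
Given $w_{j-1}$, the pointers at its children are independent and uniform. Their conditional mutual informations with $F$ therefore sum to at most $I(X;\Pi_r\mid w_{j-1})$. This is at most $\Gamma$, because $w_{j-1}$ is a function of $X$. Pinsker's and Jensen's inequalities now give (2).

The learner's output is a function of $\Pi_r$. It equals $w_{r+1}$ with probability at most
$$2^{-b}+\delta_r\le\frac14+\frac{rN'\mu'}{\sqrt{2^{b+3}}} .$$
If this is at least $1/2$, then $N'\mu'\ge2^{(b-1)/2}/r$. ∎
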